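# LIMITS OF STRUCTURING CAUSAL TREES WITH VECTOR-VALUED NORMAL HIDDEN VARIABLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks whether the Xu–Pearl method of structuring a causal tree over $n$ scalar normal variables survives when each hidden node may hold a normal vector of fixed dimension $d$. For $d=1$, tests on triplets and 4-tuples suffice. For every $d\ge2$ we give a well-conditioned covariance matrix in which every set of at most $n/(25(d-1))$ variables fits one and the same tree exactly. Yet its spectral distance from every model of dimension $d$, on every tree, is at least a positive constant depending only on $d$. For every fixed $d\ge3$, deciding whether a tree exists for an exact rational covariance matrix is NP-hard, and any criterion made of polynomial equalities and inequalities has total degree exponential in $n$. For $d\ge5$ the problem is NP-hard even when the tree is supplied.

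## I. INTRODUCTION

A tree-structured belief network can be updated by local messages, and auxiliary variables can sometimes bring a network into this form [Pearl, 1986]. For normal variables and scalar hidden nodes, [Xu and Pearl, 1987] found the inequalities under which a triplet has a hidden center, and the equalities which reveal the topology of a 4-tuple. A full description of these models, again by conditions on three and four variables, is given in [Shiers et al., 2016].

Scalar nodes are a severe restriction, and propagation remains cheap if each node holds a short vector. Such trees are used in multiscale signal modeling [Irving and Willsky, 2001]. Several results suggest that the scalar theory should carry over. Tests on 4-tuples recover the tree when the leaves are themselves vectors and all links have full rank [Anandkumar et al., 2011]. Rank tests recover hidden hierarchies under conditions on the children of the hidden variables [Huang et al., 2022]. For a star with a two-dimensional center, decomposability is decided by 6-tuples [Drton and Xiao, 2010]. For a star with a center of any fixed dimension it is decidable in polynomial time, and the known hardness results let that dimension grow [Tunçel et al., 2022]. Finally, for fixed $d$, the algorithm of [Oum and Seymour, 2007] decides in polynomial time whether some tree has covariance of rank at most $d$ across every edge.

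In this paper we show that the theory does not carry over to general trees with scalar leaves. From $d=2$ on, the size of the tuples that must be examined jumps from four to a constant fraction of all the variables, even if only an approximate model is wanted. From $d=3$ on, exact decomposability has no short algebraic criterion, and no polynomial-time test unless P = NP. Our examples satisfy the rank equalities on a known tree. The obstacle is positivity, which in the scalar case is captured by simple inequalities.

## II. THEORETICAL BACKGROUND

### A. Terminology and the Problem

All variables are taken to have mean zero. Let $T$ be a tree whose leaves are the scalar variables $x_1,\dots,x_n$. The *branches* at an internal node $v$ are the components of $T-v$. A *model of dimension $d$* on $T$ assigns to each internal node a vector $w_v$ with at most $d$ components, in such a way that all variables are jointly normal and the branches at $v$ are independent given $w_v$.

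A covariance matrix $\Sigma$ is *$d$-decomposable on $T$* if it is the covariance of the leaves in such a model. It is *$d$-decomposable* if this holds for some $T$. A set $S$ of variables *fits* $T$ if some model of dimension $d$ on $T$ reproduces the submatrix $\Sigma_{SS}$. The *comb* $T_n$ is the path $v_1,\dots,v_n$ with $x_i$ attached to $v_i$.

We allow singular models, in which, for instance, a hidden variable coincides with a leaf. Our negative statements cover them. Every model that we construct has a joint density, so the results also hold if singular models are excluded.

The problem is to determine how large a part of $\Sigma$ must be examined at once, and how much computation is needed, to tell whether $\Sigma$ is $d$-decomposable. We write $\|\cdot\|$ for the spectral norm and $\preceq$ for the positive semidefinite order.

### B. Two Lemmas on Trees

For a linear combination $y$ of leaves, put $y^v=E[y\mid w_v]$. This is the orthogonal projection of $y$ on the span of the components of $w_v$, a space of dimension at most $d$. Such projections are a standard tool of stochastic realization [Lindquist and Picci, 1985]. We say that $v$ *separates* two sets of leaves if no branch at $v$ meets both.

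**Lemma 1:** In a model of dimension $d$:

a. If the path from leaf $x$ to leaf $x'$ meets $u$ and then $v$, possibly with $u=v$, then $\mathrm{Cov}(x,x')=\mathrm{Cov}(x^u,x'^v)$.

b. If $y,y'$ are linear combinations of two sets of leaves separated by $v$, then $\mathrm{Cov}(y,y')=\mathrm{Cov}(y^v,y'^v)$. In particular, the covariance matrix between the two sides of an edge has rank at most $d$.

c. Any three or more of the leaves have a model of dimension $d$ on a *cubic* tree, one whose internal nodes all have three neighbors.

For (a), $x$ and $x'$ are independent given $w_u$, so $x$ may be replaced by $x^u$. Next, $w_u$ and $x'$ are independent given $w_v$, so $x'$ may be replaced by $x'^v$. Part (b) follows by linearity. For (c), keep the subtree spanned by the chosen leaves and marginalize the nodes of degree two. Then replace each node of degree above three by a tree of copies of itself.

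**Lemma 2:** If $N\ge2$ leaves of a cubic tree are marked, some edge has at least $N/3$ marked leaves on each side.

Otherwise, direct every edge toward the side with more than $2N/3$ marked leaves. Some internal node has all its edges directed inward. Its three branches then hold fewer than $N$ marked leaves in all, which is impossible.

## III. TUPLES THAT FIT A TREE WHEN THE WHOLE DOES NOT

Fix $d\ge2$, put $r=d-1$, and let $n\ge r$. Define

$$C_{ij}=2^{-|i-j|},\qquad E_{ij}=\begin{cases}1& i\equiv j \pmod r\\0&\text{otherwise,}\end{cases}\qquad \Sigma_n=C-\frac{8r}{n}E+16I. \tag{1}$$

Here $C$ is the covariance of a first-order Markov sequence. Its spectral density is $3/(5-4\cos\omega)$, so its eigenvalues lie in $[1/3,3]$. The matrix $E$ is positive semidefinite, with rank $r$ and norm $\lceil n/r\rceil\le 2n/r$. Hence the eigenvalues of $\Sigma_n$ lie in $[1/3,19]$.

We first show that large tuples fit the comb, and then that no model of the whole comes close to $\Sigma_n$.

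### A. Models for the Tuples

Let $|S|\le n/(25r)$ and $L=C_{SS}-(8r/n)E_{SS}$. The subtracted matrix has norm at most $8/25<1/3$, so $L$ is positive definite. The difference $L^{-1}-C_{SS}^{-1}$ is positive semidefinite with rank at most $r$. We may therefore write

$$L^{-1}=C_{SS}^{-1}+HH^T, \tag{2}$$

where $H$ has rows $h_i^T$, $i\in S$, with $h_i\in\mathbb R^r$. Put $h_i=0$ for $i\notin S$.

Let $y\sim N(0,C)$, and let $\nu_1,\dots,\nu_{n+1}$ be independent $N(0,I_r/(n+1))$ vectors, independent of $y$. Define

$$b_0=0,\qquad b_i=b_{i-1}+h_iy_i+\nu_i\quad(1\le i\le n),\qquad b_{n+1}=b_n+\nu_{n+1}.$$

The vectors $w_i=(y_i,b_i)$ form a Markov chain of dimension $d$ with a joint density. Now condition on $b_{n+1}=0$. This multiplies the density by a normal factor in $w_n$ alone, so the $w_i$ still form a normal Markov chain.

Since $b_{n+1}$ equals $H^Ty_S$ plus standard normal noise, (2) shows that the conditional covariance of $y_S$ is $L$. Let $x_i$ be $y_i$ plus independent noise of variance 16. The resulting model on $T_n$ reproduces $(\Sigma_n)_{SS}$.

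### B. Absence of a Model for the Whole

Suppose that a model of dimension $d$ on a cubic tree has leaf covariance $\Sigma'$, with $\|\Sigma'-\Sigma_n\|<\delta\le1$. Put $\eta=\delta+n^{-1/2}$. Constants in $O(\cdot)$ depend only on $d$. We derive a contradiction whenever $\eta$ is below a positive constant depending on $d$.

Covariances now refer to this model. For $i\ne j$,

$$\mathrm{Cov}(x_i,x_j)=2^{-|i-j|}+O(\eta). \tag{3}$$

*Step 1: the weak correlations occupy $r$ dimensions.* Let $\ell=\lfloor n/(60dr)\rfloor$, and call an interval of $\ell r$ consecutive indices *long*. For a long interval $A$, let $u_A$ be the $r$-vector with components

$$\ell^{-1/2}\sum_{i\in A,\ i\equiv c\ (\mathrm{mod}\ r)}x_i,\qquad c=1,\dots,r.$$

Each component has a coefficient vector of unit length. Also, the sum of $C_{ij}$ over two disjoint intervals is at most 2. Thus, for disjoint long intervals $A,B$ and any $i$,

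$$\mathrm{Cov}(u_A,u_B)=-\frac{2}{15d}I_r+O(\eta),\qquad \mathrm{Cov}(u_A,x_i)=O(\eta). \tag{4}$$

Suppose $v$ separates $A$ from $B\cup\{j,j'\}$, and separates $B$ from $A\cup\{i,i'\}$. The covariance matrix between $(u_A^v,x_i^v,x_{i'}^v)$ and $(u_B^v,x_j^v,x_{j'}^v)$ has order $d+1$, so it is singular. By Lemma 1(b), (4) gives all its entries outside the last $2\times2$ block. The entries of that block have magnitude at most 20. Expanding the determinant yields

$$\det\begin{pmatrix}\mathrm{Cov}(x_i^v,x_j^v)&\mathrm{Cov}(x_i^v,x_{j'}^v)\\ \mathrm{Cov}(x_{i'}^v,x_j^v)&\mathrm{Cov}(x_{i'}^v,x_{j'}^v)\end{pmatrix}=O(\eta). \tag{5}$$

*Step 2: balanced edges cut the sequence once.* An edge divides the indices into two sides. Call $\{p,p+1\}$ a *break* if its members lie on different sides.

There are at most $5d$ breaks. Otherwise, taking every fifth one gives $d+1$ breaks spaced at least five apart. Use their members on one side as rows and their members on the other as columns. The resulting submatrix of $C$ has diagonal $1/2$ and off-diagonal row sums at most $2\sum_{k\ge1}2^{1-5k}=4/31$. By (3), the same submatrix of $\Sigma'$ is strictly diagonally dominant, hence nonsingular. This contradicts Lemma 1(b).

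Call an edge *balanced* if each side has at least $n/10$ leaves. Each side consists of at most $6d$ intervals, so each side of a balanced edge contains a long interval.

Suppose a balanced edge has more than one break. Let $\{p,p+1\}$ be the first and $\{q,q+1\}$ the last. Then $q\ge p+2$, since otherwise one side would be the single index $p+1$. Apply (5) to these two breaks, at an endpoint of the edge. By (3) and Lemma 1(b), the determinant equals

$$\tfrac14-4^{-(q-p)}+O(\eta)\ \ge\ \tfrac3{16}-O(\eta),$$

which contradicts (5). Every balanced edge therefore has sides of the form $[1,h]$ and $[h+1,n]$.

*Step 3: a path through the middle of the sequence.* Balanced edges exist by Lemma 2. Let $h$ and $h'$ be the least and greatest lengths of their initial intervals.

We have $h<n/5$. Otherwise the larger of the two subtrees making up $[1,h]$ would have at least $n/10$ leaves. It would be cut off by a balanced edge, and would thus be a shorter initial interval. Likewise $h'>4n/5$.

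Every edge on the path between these two extreme edges has $[1,h]$ on one side and $[h'+1,n]$ on the other, so it is balanced. Consequently each node $v$ between them has branches with leaves

$$[1,p-1],\qquad[p,q],\qquad[q+1,n],$$

where the first and last contain long intervals. The middle intervals of these nodes partition $M=[h+1,h']$, and $|M|>3n/5$.

*Step 4: the variances at these nodes are determined.* For $i,j\in[p,q]$ put $t_{ij}=\mathrm{Cov}(x_i^v,x_j^v)$. Take $A\subset[1,p-1]$ and $B\subset[q+1,n]$, and apply (5) with rows $p-1,i$ and columns $j,q+1$. Using (3), we get

$$2^{-(q-p+2)}\,(2^{\,i-j}-t_{ij})=O(\eta). \tag{6}$$

Subtract the case $(i,j)=(p,q)$ from the case $(i,j)=(q,p)$. Since $t_{pq}=t_{qp}$, this gives $\frac14(1-4^{-(q-p)})=O(\eta)$, which forces $p=q$. Then (6) gives $t_{pp}=1+O(\eta)$.

So each $i\in M$ is attached to its own node of the path, and its projection $y_i$ on that node has variance $1+O(\eta)$.

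*Step 5: these variances are too small.* By Lemma 1(a), $\mathrm{Cov}(y_i,y_j)=\Sigma'_{ij}$ for distinct $i,j\in M$. The sum of the off-diagonal entries of $\Sigma'_{MM}$ differs from the same sum for $\Sigma_n$ by at most $2\delta|M|$. The entries of $E_{MM}$ sum to at least $|M|^2/r$. Therefore

$$0\le\frac1{|M|}\mathrm{Var}\sum_{i\in M}y_i\le 1+2-\frac{8|M|}{n}+O(\eta)\le-\frac95+O(\eta).$$

This is the desired contradiction. Parts A and B together establish the following.

**Theorem 1:** For every $d\ge2$ there are $\delta>0$ and $n_0$, depending only on $d$, such that for $n\ge n_0$ the matrix $\Sigma_n$ in (1) has these properties:

1. Its eigenvalues lie in $[1/3,19]$.
2. Every set of at most $n/(25(d-1))$ variables fits the comb $T_n$.
3. Every $d$-decomposable $\Sigma'$, on any tree, satisfies $\|\Sigma'-\Sigma_n\|\ge\delta$.

The gap can be amplified. Place $m$ independent copies of $N(0,\Sigma_n)$ one after another on a comb, and call the joint density $f$. Sets of the size in part 2 still fit.

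Let $f'$ be any $d$-decomposable normal density. By Lemma 1(c) and part 3, each of its $m$ diagonal covariance blocks is at distance at least $\delta$ from $\Sigma_n$. Let $\lambda_i$ be the eigenvalues of the covariance of $f'$ relative to that of $f$. Comparing Frobenius norms gives $D^2:=\sum_i(\lambda_i-1)^2\ge m\delta^2/19^2$. Since $\lambda_i\le1+D$,

$$\int\min(f,f')\le\int\sqrt{ff'}=\prod_i\Big(1+\frac{(\lambda_i-1)^2}{4\lambda_i}\Big)^{-1/4}\le\Big(1+\frac{D^2}{4(1+D)}\Big)^{-1/4}.$$

The last expression tends to zero as $m$ grows, uniformly in $f'$. A singular normal distribution is at total variation distance 1 from $f$. We have thus proved Theorem 2.

**Theorem 2:** For every $d\ge2$, every $k$ and every $\epsilon>0$, there is a normal distribution whose $k$-tuples all fit the same comb, but whose total variation distance from every $d$-decomposable normal distribution exceeds $1-\epsilon$.

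**Discussion:**

1. Tuples of size $n$ trivially decide decomposability, so for fixed $d$ the linear order in Theorem 1 is the best possible. The threshold $d=2$ is also exact, since 4-tuples suffice for $d=1$.

2. Across every edge of the comb, $\Sigma_n$ has rank at most $1+r=d$. Only positivity fails. It is known for stationary time series that rank can understate the dimension of a valid model [Lindquist and Picci, 1996]. Theorem 1 shows that the failure can be invisible in every tuple up to a linear size, and cannot be repaired by a small perturbation or a change of tree.

## IV. STRUCTURING TREES OF DIMENSION THREE AND MORE

Let $s_1,\dots,s_m$ be positive integers, and let $\tau$ be an integer with $|\tau|\le\sum s_j$. Consider the equation

$$\sum_j c_js_j=\tau,\qquad c_j\in\{-1,1\}. \tag{7}$$

Deciding its solvability for $\tau=0$ is the NP-complete problem PARTITION [Karp, 1972]. We will represent each $s_j$ by a triplet of variables. Any tree will have to place one member of the triplet between the other two, and this choice will play the role of $c_j$.

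### A. The Covariance Matrix

For $r\ge2$ and $c\in\{-1,1,2\}$, define $r$-vectors and an $r\times r$ matrix by

$$g_{jc}=(s_j,c,0,\dots,0)^T,\qquad V=\tfrac12I_r+\left[\begin{pmatrix}\sum s_j^2&\tau\\ \tau&m\end{pmatrix}\oplus0\right].$$

The Cauchy–Schwarz inequality gives $V\succeq\frac12I$. If $(c_j)$ solves (7), then

$$\sum_jg_{jc_j}g_{jc_j}^T=V-\tfrac12I. \tag{8}$$

Conversely, suppose some choice of $c_j\in\{-1,1,2\}$ satisfies

$$\sum_jg_{jc_j}g_{jc_j}^T\preceq V+\tfrac14I. \tag{9}$$

The second diagonal entry gives $\sum c_j^2\le m+\frac34$, so no $c_j$ equals 2. The leading $2\times2$ minor then gives $|\tau-\sum c_js_j|\le\frac34$. Thus (9) implies (7).

Now fix $d\ge3$ and put

$$r=d-1,\qquad \kappa^2=100\sum s_j^2,\qquad\lambda=1+2\kappa^2.$$

Take jointly normal $r$-vectors $a,b$ and $3m$ scalars $x_{jc}$ with

$$\mathrm{Var}\,a=\mathrm{Cov}(a,b)=\tfrac14I,\qquad\mathrm{Var}\,b=V,\qquad\mathrm{Cov}(a,x_{jc})=0,\qquad\mathrm{Cov}(b,x_{jc})=g_{jc}. \tag{10}$$

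Each $x_{jc}$ has variance $\lambda$. Two of them have covariance 1 if they belong to the same triplet (the same $j$), and 0 otherwise.

This specification is positive definite. Indeed, the covariance of the $x$'s is at least $(\lambda-1)I$, and $\sum|g_{jc}|^2\le9\sum s_j^2$. The Schur complement belonging to $b$ is therefore at least $(\frac14-\frac9{200})I$.

Extend $a$ and $b$ to $d$-vectors $\xi=(a,a_0)$ and $\zeta=(b,b_0)$ by two further independent standard normal variables. For $\alpha=1,\dots,3d$, let $f_\alpha=(1,\alpha,\dots,\alpha^{d-1})^T$. Any $d$ of these vectors form the rows of an invertible matrix $F$. Fix a rational $\theta>0$, depending only on $d$, with $\theta\|F^{-1}\|^2\le\frac14$ for all such $F$. Put

$$p_\alpha=f_\alpha^T\xi+\text{noise},\qquad q_\alpha=f_\alpha^T\zeta+\text{noise},$$

where all the noises are independent, with variance $\theta$.

The visible variables are the $p_\alpha$, $q_\alpha$ and $x_{jc}$, so $n=3m+6d$. Their covariance $\Sigma(\tau)$ is positive definite, rational, computable in polynomial time, and affine in $\tau$. The vectors $\xi,\zeta$ serve only to define this matrix. An arbitrary model for it need not contain them.

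### B. From a Solution to a Tree

Let $(c_j)$ solve (7). For triplet $j$, write $g=g_{jc_j}$, and let $g',g''$ be the other two vectors. Take new independent standard normal variables $z,e',e''$, and put

$$y'=z+\kappa e',\qquad y''=z+\kappa e'',\qquad h'=(g'-g)/\kappa,\qquad h''=(g''-g)/\kappa.$$

We build a path of hidden nodes which starts at $\xi$. Each triplet contributes three successive nodes,

$$(\beta+\nu,\ y'),\qquad(\beta+gz+h'e'+\nu,\ z),\qquad(\beta+h''e''+\nu,\ y''), \tag{11}$$

and the path ends at $\zeta=(\beta+\nu,\ b_0)$. At each node, $\beta$ denotes the first $r$ coordinates of the preceding node. Each $\nu$ is a fresh normal vector with covariance $R/(3m+1)$, where

$$R=\tfrac14I-\sum_{\text{triplets}}(h'h'^T+h''h''^T)\succeq\Big(\tfrac14-\frac{13m}{\kappa^2}\Big)I\succ0.$$

Every node is a linear function of its predecessor plus independent nonsingular noise. For the middle node of (11), note that $z$ is a multiple of $y'$ plus an independent residual, and that $e'=(y'-z)/\kappa$. The path is thus a Markov chain of dimension $d$.

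Attach the $p_\alpha$ to $\xi$ and the $q_\alpha$ to $\zeta$. Attach the members of each triplet that correspond to $g',g,g''$ to the three nodes in (11). They equal $y',z,y''$, respectively, plus independent noises which bring their variances to $\lambda$.

The variables $y',z,y''$ have mutual covariances 1, and their covariances with the final vector $b$ are $g',g,g''$. By (8),

$$\mathrm{Var}\,b=\tfrac14I+(V-\tfrac12I)+\tfrac14I=V.$$

The remaining requirements follow from independence. Hence $\Sigma(\tau)$ is $d$-decomposable.

### C. From a Tree to a Solution

Suppose that $\Sigma(\tau)$ has a model of dimension $d$ on a cubic tree.

*Step 1: the tree has two ends.* By Lemma 2, some edge has at least $d$ of the $q_\alpha$ on each side. Choose $d$ from each side. The covariance between the two groups is $F_1\mathrm{Var}(\zeta)F_2^T$, which already has rank $d$. If two leaves $y,y'$ other than the $q_\alpha$ lie on opposite sides, Lemma 1(b) forces the corresponding Schur complement to vanish:

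$$\mathrm{Cov}(y,y')=\mathrm{Cov}(y,\zeta)\,\mathrm{Var}(\zeta)^{-1}\,\mathrm{Cov}(\zeta,y'). \tag{12}$$

Let $\bar f_\alpha$ consist of the first $r$ coordinates of $f_\alpha$. For the pair $p_\alpha,x_{jc}$, equation (12) reads $\bar f_\alpha^TV^{-1}g_{jc}=0$. The left side is a nonzero polynomial in $\alpha$ of degree at most one. So each $x_{jc}$ is on the same side as all but at most one of the $p_\alpha$. It follows that all the $x$'s are on one side.

For a given $\alpha$, the equation cannot hold for both $g_{1,1}$ and $g_{1,-1}$, since these span the first two coordinates. So every $p_\alpha$ is on that side too. The other side is a subtree $Q$ whose leaves are all $q$'s, at least $d$ in number.

Now exchange the roles of $p$ and $q$, and of $\xi$ and $\zeta$. For the pair $q_\alpha,x_{jc}$, equation (12) becomes $s_j+\alpha c=0$. The same argument gives a subtree $P$ whose leaves are all $p$'s, at least $d$ in number.

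Apply the appropriate matrices $F^{-1}$ to $d$ leaves of $P$ and to $d$ leaves of $Q$, and keep the first $r$ coordinates. This gives vectors $\hat a,\hat b$ with

$$\mathrm{Cov}(\hat a,\hat b)=\tfrac14I,\quad\mathrm{Cov}(\hat a,x_{jc})=0,\quad\mathrm{Cov}(\hat b,x_{jc})=g_{jc},\quad\mathrm{Var}\,\hat b\preceq V+\tfrac14I. \tag{13}$$

*Step 2: only one dimension is free.* Every node $v$ on the path between $P$ and $Q$ has a branch containing $P$, a branch containing $Q$, and a *side* branch. Each $x_{jc}$ lies in the side branch of exactly one such node.

By (13) and Lemma 1(b), the $d-1$ components of $\hat a^v$ are linearly independent. If $x$ is one of the $x_{jc}$ and lies in the side branch or the $Q$-branch, then $x^v$ is orthogonal to them. All such projections $x^v$ therefore lie on one line.

In particular, two members of a triplet cannot lie in the same side branch. Their covariances with $\hat b$ would be proportional, whereas $g_{jc}$ and $g_{jc'}$ are linearly independent for $c\ne c'$.

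*Step 3: each triplet has a center.* The members of triplet $j$ hang from three distinct nodes of the path. Call them $x_j',x_j,x_j''$ in order from $P$ to $Q$. Let the middle one be $x_j=x_{jc_j}$, hanging from $v=v_j$.

The projections of $x_j$ and $x_j''$ at $v$ lie on one line, and both have covariance 1 with the projection of $x_j'$. They are therefore equal. Denote their common value by $z_j$. Lemma 1(b) gives

$$\mathrm{Var}\,z_j=\mathrm{Cov}(x_j,x_j'')=1,\qquad\mathrm{Cov}(\hat b,z_j)=g_{jc_j}. \tag{14}$$

The first identity is the counterpart of the Xu–Pearl formula for the center of a triplet.

*Step 4: the centers are orthogonal.* Let $j\ne k$, with $v_k$ equal to $v_j$ or nearer to $Q$. The path from $x_j$ to $x_k''$ meets $v_j$ and then $v_k$. By Lemma 1(a),

$$\mathrm{Cov}(z_j,z_k)=\mathrm{Cov}(x_j,x_k'')=0.$$

The $z_j$ are thus orthonormal, and

$$0\preceq\mathrm{Var}\Big(\hat b-\sum_jg_{jc_j}z_j\Big)=\mathrm{Var}\,\hat b-\sum_jg_{jc_j}g_{jc_j}^T. \tag{15}$$

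With (13) this gives (9), and hence (7). We conclude that $\Sigma(\tau)$ is $d$-decomposable exactly when (7) is solvable.

### D. The Case of a Given Tree

With two more dimensions, the choice can be made inside a node. Let $d\ge5$ and $r=d-3$, and define $V,g_{jc},\kappa,\lambda,a,b$ as before.

For each $j$ and each $c=\pm1$, take a *pair* of visible variables with variance $\lambda$ and mutual covariance 1. Both have covariance $g_{jc}$ with $b$. They are uncorrelated with $a$ and with all other pairs. The remaining visible variables are the components of $\hat a$ and $\hat b$, obtained from $a$ and $b$ by adding independent $N(0,\frac14I)$ noises. Positive definiteness follows as in part A, and (13) holds.

The tree is a path $v_0,\dots,v_{m+1}$. The components of $\hat a$ are attached to $v_0$, those of $\hat b$ to $v_{m+1}$, and the four variables with index $j$ to $v_j$.

Suppose there is a model of dimension $d$ on this tree. At $v_j$, the projections of the four variables are orthogonal to the $r$ independent components of $\hat a^{v_j}$, so they span at most three dimensions. The two pairs span orthogonal subspaces. Hence one pair, say the one with $c=c_j$, spans a line.

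Its two projections have the same nonzero covariance with $\hat b$, so they are equal. Their common value $z_j$ has variance 1 and covariance $g_{jc_j}$ with $\hat b$. The $z_j$ are orthogonal by Lemma 1(a), and (15) again gives (7).

Conversely, let $(c_j)$ solve (7). For each $j$ take a new standard normal $z$ and, independently, a new normal pair $y_1,y_2$ with variances $1+\kappa^2$ and covariance 1. With $\beta$ as in (11), put $w_{v_0}=a$, $w_{v_{m+1}}=\beta+\nu$, and

$$w_{v_j}=\Big(\beta+g_{jc_j}z+g_{j,-c_j}\frac{y_1+y_2}{2+\kappa^2}+\nu,\ z,\ y_1,\ y_2\Big).$$

The fresh noises $\nu$ have covariance $R/(m+1)$, where

$$R=\tfrac14I-\frac2{2+\kappa^2}\sum_jg_{j,-c_j}g_{j,-c_j}^T\succeq\Big(\tfrac14-\tfrac1{25}\Big)I.$$

The pair with $c=c_j$ consists of two noisy copies of $z$. The other pair consists of noisy copies of $y_1$ and $y_2$. In each case the noise brings the variance to $\lambda$. By (8), $b=w_{v_{m+1}}$ has covariance $V$. Its covariances with $z,y_1,y_2$ are $g_{jc_j},g_{j,-c_j},g_{j,-c_j}$, as required.

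Taking $\tau=0$ in these constructions, we arrive at Theorem 3.

**Theorem 3:** Let the input be a positive definite rational covariance matrix.

1. For every fixed $d\ge3$, it is NP-hard to decide whether the matrix is $d$-decomposable.
2. For every fixed $d\ge5$, it is NP-hard to decide whether it is $d$-decomposable on a given tree, which need not be cubic.

The first construction also gives a bound free of complexity assumptions. Suppose that $d$-decomposability of positive definite matrices is equivalent to some Boolean combination of polynomial equalities and inequalities in their entries.

Take $s_j=2^{j-1}$. The signed sums are exactly the odd integers between $-(2^m-1)$ and $2^m-1$. Along the line segment $\Sigma(\tau)$, the answer therefore alternates at consecutive integers.

Restrict the polynomials to this segment, and discard those which vanish identically. Each of the $2^{m+1}-2$ closed unit intervals contains a root of a remaining polynomial. A root belongs to at most two intervals, so there are at least $2^m-1$ roots. Values of $n$ other than $3m+6d$ are handled by adding one or two independent variables. This proves Theorem 4.

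**Theorem 4:** Let $d\ge3$ and $n\ge6d+3$. In any Boolean combination of polynomial equalities and inequalities characterizing the $d$-decomposable matrices among positive definite $n\times n$ matrices, the degrees of the polynomials sum to at least $2^{\lfloor n/3\rfloor-2d}-1$.

**Discussion:**

1. For $d=1$, the conditions on triplets and 4-tuples use $O(n^4)$ polynomials of bounded degree. Theorem 4 rules out any comparable list for $d\ge3$.

2. Rank tests do not distinguish the matrices $\Sigma(\tau)$ that are decomposable from those that are not. Order the variables on a comb as $p$'s, triplets, $q$'s. A cut among the $p$'s or the $q$'s factors through $\xi$ or $\zeta$. Any other cut has rank at most $r$ through $b$, plus at most one through a divided triplet. All ranks are thus at most $d$, whether or not (7) is solvable.

3. Theorems 3 and 4 concern exact decomposability, and the reduction uses numbers with many digits. We do not claim strong NP-hardness or hardness of approximate fitting.

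## V. CONCLUSIONS

The simplicity of normal causal trees over scalar variables depends on the hidden nodes being scalar too. With two components per node, all tuples up to a linear size can fit a common tree while the whole stays far from every tree model of that dimension. With three components, exact recognition is NP-hard and every algebraic criterion has exponential total degree. Efficient exact methods in these dimensions must therefore rely on further assumptions, such as full-rank links, unless P = NP. The complexity of recognition for $d=2$, and on a given tree for $2\le d\le4$, is left open.

## REFERENCES

[Anandkumar et al., 2011] A. Anandkumar, K. Chaudhuri, D. Hsu, S. M. Kakade, L. Song and T. Zhang. *Spectral Methods for Learning Multivariate Latent Tree Structure,* Advances in Neural Information Processing Systems 24, 2011.

[Drton and Xiao, 2010] M. Drton and H. Xiao. *Finiteness of Small Factor Analysis Models,* Annals of the Institute of Statistical Mathematics, Vol. 62, 2010.

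[Huang et al., 2022] B. Huang, C. J. H. Low, F. Xie, C. Glymour and K. Zhang. *Latent Hierarchical Causal Structure Discovery with Rank Constraints,* Advances in Neural Information Processing Systems 35, 2022.

[Irving and Willsky, 2001] W. W. Irving and A. S. Willsky. *A Canonical Correlations Approach to Multiscale Stochastic Realization,* IEEE Transactions on Automatic Control, Vol. 46, 2001.

[Karp, 1972] R. M. Karp. *Reducibility among Combinatorial Problems,* in Complexity of Computer Computations, Plenum Press, 1972.

[Lindquist and Picci, 1985] A. Lindquist and G. Picci. *Realization Theory for Multivariate Stationary Gaussian Processes,* SIAM Journal on Control and Optimization, Vol. 23, 1985.

[Lindquist and Picci, 1996] A. Lindquist and G. Picci. *Canonical Correlation Analysis, Approximate Covariance Extension, and Identification of Stationary Time Series,* Automatica, Vol. 32, 1996.

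[Oum and Seymour, 2007] S. Oum and P. Seymour. *Testing Branch-Width,* Journal of Combinatorial Theory, Series B, Vol. 97, 2007.

[Pearl, 1986] J. Pearl. *Fusion, Propagation and Structuring in Belief Networks,* Artificial Intelligence, Vol. 29, 1986.

[Shiers et al., 2016] N. Shiers, P. Zwiernik, J. A. D. Aston and J. Q. Smith. *The Correlation Space of Gaussian Latent Tree Models and Model Selection without Fitting,* Biometrika, Vol. 103, 2016.

[Tunçel et al., 2022] L. Tunçel, S. A. Vavasis and J. Xu. *Computational Complexity of Decomposing a Symmetric Matrix as a Sum of Positive Semidefinite and Diagonal Matrices,* arXiv:2209.05678, 2022.

[Xu and Pearl, 1987] L. Xu and J. Pearl. *Structuring Causal Tree Models with Continuous Variables,* Third Workshop on Uncertainty in Artificial Intelligence, 1987; posted on arXiv, 2013.
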